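# Reach-Avoid for Constant-Rate Multi-Mode Systems: Decidable with Three Obstacles, Undecidable with Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-rate multi-mode system moves a point along finitely many fixed directions and may change direction at will. Krishna, Kumar, Somenzi, Touri, and Trivedi showed that reachability among convex polyhedral obstacles is undecidable for these systems, but decidable when all obstacles are closed, so that none can be grazed. We ask how many obstacles undecidability requires, and show that the answer is four. In any dimension and with any number of modes, reachability is decidable if at most three obstacles are not closed. It is also decidable for any number of obstacles if no safe point touches three of them. Both bounds are tight: there is a fixed system with four fixed, bounded, open obstacles, no point touching all four, for which it is undecidable whether a given point can reach a fixed target.

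## 1 Introduction

Exact motion planning must settle whether a robot may touch an obstacle. Sliding along a wall, passing through a gap of exactly the right width, and running a resource down to zero all involve contact. For a robot with few motion primitives, contact also restricts which primitives can be used. The obstacles can then impose a control structure on a system that has none of its own.

Constant-rate multi-mode systems, introduced by Alur, Trivedi, and Wojtczak [1], show this effect in a simple form. Reachability inside an open convex polytope is solvable in polynomial time [1]. Krishna et al. [7] proved that reachability remains decidable among closed convex polyhedral obstacles and is undecidable among arbitrary ones. Their positive result allows no contact at all, and their negative result uses a number of obstacles that grows with the simulated counter machine. Neither result covers a single open obstacle. We therefore ask: *how many obstacles, and how much contact, does undecidability need?*

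We answer both parts exactly. Call a connected component of the set of safe points that touch two or more obstacles a *seam*. Our main result is that reachability is decidable whenever each seam touches at most three obstacles in total. The whole reachability relation is then a computable finite union of polyhedra. This covers three arbitrary obstacles together with any number of closed ones. It also covers any number of obstacles, provided that no safe point touches three. The key step is to enlarge the remainder of a run about a point of the run that touches three obstacles. This keeps the run safe and lifts it off enough faces to permit a shortcut.

On the negative side, four bounded open obstacles suffice for undecidability, even if no point touches all four. The reduction is independent of the one in [7].

Reachability is undecidable for many restricted classes of hybrid automata [5], including three-dimensional piecewise-constant derivative systems [2]. When the velocity may range over a whole convex polyhedron, continuous successors within non-convex regions are computable [8]. Reachability in continuous Petri nets, where the state is confined to the closed orthant, is solvable in polynomial time [4]. The closest work since [7] is that of Blondin, Offtermatt, and Sansfaçon-Buchanan [3]. They classify temporal specifications of multi-mode systems by the logical operators allowed, and extend undecidability to bounded zones. To our knowledge, the number of obstacles and their pattern of contact have not been studied as parameters.

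## 2 Motivating Example

The decision procedure of [7] relies on the fact that a run never needs to return to an open convex cell that it has left. With contact, returns can be unavoidable. In $\mathbb R^4$ with coordinates $(x,y,u,v)$, take the open obstacles
$$\{x<0,\ x<y\},\qquad \{y<0,\ y<x\},\qquad \{x>0,\ y>0\}.$$
The safe points form a book with three pages and spine $x=y=0$. Take the modes $(1,0,1,0)$, $(-1,0,0,0)$, $(0,1,0,1)$ and $(0,-1,0,0)$. The system can increase $u$ only by an excursion into the page $y=0$, and $v$ only by an excursion into the page $x=0$.

Now add the closed obstacles $\{u-v\ge\eta\}$ and $\{v-u\ge\eta\}$ for a small $\eta>0$. The point $(0,0,1,1)$ is reachable from the origin, but only with $\Omega(1/\eta)$ changes of page. Still, the motion is simple: it repeats a small copy of a fixed list of excursions. We will treat any such motion as a single step.

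A fourth open obstacle allows something different. In $\mathbb R^3$, take the obstacles
$$\{x<0\},\quad \{y<0\},\quad \{x+y>1\},\quad \{x>0,\ y>0,\ x+y<1\}$$
and the modes $(1,0,1)$, $(-1,1,0)$ and $(0,-1,0)$. The safe points form the surface of a triangular prism, and exactly one mode is usable at each of them. The point $(0,0,z)$ is reachable from the origin if and only if $z\in\mathbb N$, so the system counts its laps. Section 4 shows that three obstacles can never produce such a reachable set, whatever the dimension. Section 5 shows that four can enforce an arbitrary computation.

## 3 Problem Formulation

**Systems and Runs.** A *multi-mode system* (MMS) $\mathcal H$ is a finite set $M\subseteq\mathbb Q^n$ of *modes*, each identified with its rate vector. A *timed action* $(m,t)\in M\times\mathbb R_{\ge0}$ moves a point $p$ along the segment from $p$ to $p+tm$. A *run* is the path traced by a finite sequence of timed actions. It *uses* a mode if it spends positive time in it. For $N\subseteq M$, we write $\operatorname{cone}(N)$ for the set of nonnegative combinations of $N$.

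**Obstacles.** An *obstacle* is a nonempty convex polyhedron given by finitely many inequalities $f(p)<0$ or $f(p)\le0$, where each $f$ is a rational affine function. We call $f$ a *constraint* of the obstacle, and a *strict* constraint in the first case. We write $f[d]$ for the linear part of $f$ applied to a vector $d$.

Given finitely many obstacles, the *safety set* $S$ is the complement of their union. Points and runs in $S$ are *safe*. A constraint $f$ *excludes* $p$ if $f(p)>0$, or if $f$ is strict and $f(p)=0$. So $p$ is safe exactly when every obstacle has a constraint that excludes $p$.

**Contact.** A point *touches* an obstacle if it lies in its closure, that is, if no constraint of the obstacle is positive there. If a safe point touches an obstacle, then some strict constraint of that obstacle vanishes at the point.

A *cell* is a maximal set of points on which each constraint has constant sign ($-$, $0$ or $+$). Safety and contact depend only on the cell. We write $F$ for the total number of constraints. There are at most $C=3^F$ cells.

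**Definition 1 (Reachability).** Given an MMS $\mathcal H$, obstacles with safety set $S$, and rational points $x_s,x_t\in S$, the problem $\mathrm{Reach}(\mathcal H,S,x_s,x_t)$ asks whether some safe run leads from $x_s$ to $x_t$.

**Theorem 1 ([7]).** *Reach is undecidable in general, and decidable if every obstacle is closed.*

**Definition 2 (Seam).** A *seam* is a connected component of the set of safe points that touch at least two obstacles. Its *order* is the number of obstacles touched by at least one of its points.

**Theorem 2.** *Reach is decidable on instances in which every seam has order at most three. These include the instances in which*

*(a) at most three obstacles are not closed, or*

*(b) no safe point touches three obstacles.*

*Reach is undecidable on instances with four bounded open obstacles such that no point touches all four.*

Case (a) is included because a safe point touches no closed obstacle. In case (b), the sets $S\cap\overline{O}\cap\overline{O'}$, taken over pairs of distinct obstacles, are pairwise disjoint and closed in $S$. Each seam therefore lies in one of them and has order two. The rest of Theorem 2 follows from Theorems 3 and 4 below.

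## 4 Decidability

**Theorem 3.** *If every seam has order at most three, then the set of pairs $(p,p')$ joined by a safe run is a finite union of rational polyhedra, not necessarily closed, which can be computed from the modes and the obstacles.*

We define an accelerated step and show that boundedly many steps suffice. The acceleration builds on the standard idea of repeating a scaled-down schedule [1, 4].

**Definition 3 (Link).** A *page* for a pair $(p,p')$ consists of a set $N\subseteq M$ and a choice of one constraint from each obstacle, such that:

- every chosen constraint excludes both $p$ and $p'$;
- with at most one exception, every chosen constraint $f$ is positive at both $p$ and $p'$, or satisfies $f[m]=0$ for all $m\in N$.

The pair $(p,p')$ is a *link* if there are $k\ge1$ pages, with mode sets $N_1,\dots,N_k$, and vectors $d_j\in\operatorname{cone}(N_j)$, such that:

- $p'-p=d_1+\dots+d_k$;
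- for each constraint $f$ chosen in any of these pages, either $f$ is positive at both $p$ and $p'$, or the numbers $f[d_1],\dots,f[d_k]$ are all nonnegative or all nonpositive.

The last condition is automatic when $k=1$. A *step* is a link, or a pair of points joined by one safe timed action.

**Lemma 1.** *Every step is realized by a safe run. The step relation is effectively definable in linear real arithmetic.*

*Proof.* Given a link and a large integer $L$, perform the displacements $d_1/L,\dots,d_k/L$ in turn, $L$ times over. Realize each portion $d_j/L$ with the modes of $N_j$, one after another. If page $j$ has an exceptional constraint $f$, put the modes with $f[m]\ge0$ first.

The run stays within $O(1/L)$ of the segment $[p,p']$. For large $L$, the constraints positive at both ends therefore stay positive. Any other chosen constraint is monotone along the sequence of endpoints of the portions, so it excludes all those endpoints. During a portion of its own page, such a constraint is constant, or is first nondecreasing and then nonincreasing. Hence it excludes the whole portion, and the run is safe.

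Equal pages can be merged by adding their vectors, so $k$ is bounded by the number of possible pages. All remaining conditions are linear, and so is the statement that $p+\tau m\in S$ for all $\tau\in[0,t]$. ∎

Let $\operatorname{dist}(p,p')$ be the least number of steps leading from $p$ to $p'$. The *cost* of a run from $p$ to $p'$ is $\operatorname{dist}(p,p')$. We must bound the cost of all safe runs.

Every run can be cut at finitely many instants into *edges*, which are open time intervals with constant mode and constant cell.

**Lemma 2.** *Let $\gamma$ be a safe run and $\mathcal C$ a set of cells. Suppose that every subrun starting and ending in the same cell of $\mathcal C$ costs at most $A$, and that every subrun visiting no cell of $\mathcal C$ costs at most $A'$. Then $\gamma$ costs at most $(C+1)(A+A'+2)$.*

*Proof.* List the endpoints and midpoints of the edges in order. Consecutive entries are joined by one safe timed action, and the points strictly between them lie in the cell of one of the two.

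Scan the list. On meeting an entry in a cell of $\mathcal C$, jump to the last entry in that cell. There are at most $C$ jumps, each of cost at most $A$. The entries that are not part of a jump form at most $C+1$ stretches that visit no cell of $\mathcal C$. Each stretch costs at most $A'$, and at most two further actions connect it to the neighbouring jumps. ∎

Call a safe run *flat* if two distinct obstacles each have a constraint that is constant on the run and excludes its points, and the run touches at most one further obstacle.

**Lemma 3.** *A flat run costs at most $K=3(C+1)$.*

*Proof.* Suppose that the run visits $p$ and later $p'$ in the same cell. Then $(p,p')$ is a link with one page. The page consists of the modes used, the two constant constraints, a constraint of the further obstacle that excludes $p$, and constraints positive at $p$ for all other obstacles. Apply Lemma 2 to the set of all cells, with $A=1$ and $A'=0$. ∎

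### 4.1 Runs that touch two obstacles

A run in contact with exactly two obstacles either keeps to one face of each, or passes through a cell that permits a shortcut.

**Definition 4 (Hinge).** Let $N\subseteq M$. A safe cell is an *$N$-hinge* if it touches exactly two obstacles and the following holds. There are strict constraints $a,a'$ of one obstacle and $b$ of the other, all vanishing on the cell, and modes $r,r'\in N$, with
$$a[r]=0,\quad a'[r]>0,\quad b[r]=0,\qquad\quad a[r']<0,\quad a'[r']=0,\quad b[r']\le0.$$
A safe cell is *$N$-free* if it touches at most one obstacle or is an $N$-hinge.

**Lemma 4.** *If $p$ and $p'$ lie in the same $N$-free cell, and $p'-p=\sum_{m\in N}t_m m$ with all $t_m>0$, then $\operatorname{dist}(p,p')\le4$.*

*Proof.* If the cell touches at most one obstacle, then $(p,p')$ is a link with one page.

For a hinge, put $u=p+\varepsilon r$, $u'=p'-\varepsilon r'$ and $w=(u+u')/2$. For small $\varepsilon>0$ we have $u'-u\in\operatorname{cone}(N)$, and the constraints positive on the cell are positive at $u$, $u'$ and $w$. This takes care of the untouched obstacles.

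The action from $p$ to $u$ is safe because $a=b=0$ along it. The action from $u'$ to $p'$ is safe because $a'=0$ and $b\ge0$ along it. Next, $b\ge0$ at $u$, $w$ and $u'$, while $a'>0$ at $u$ and $w$, and $a>0$ at $w$ and $u'$. So $(u,w)$ and $(w,u')$ are links with one page each, with $b$ as the exception. ∎

**Lemma 5.** *Let a safe run use only modes of $N$ and visit no $N$-hinge. Suppose that throughout a time interval $I$ of positive length it touches exactly the obstacles $O_1$ and $O_2$. Then each of them has a strict constraint that vanishes throughout $I$.*

*Proof.* Cut the interior of $I$ into edges $e_1,\dots,e_k$. Let $Z_i(j)$ be the nonempty set of strict constraints of $O_i$ that vanish on $e_j$. By continuity, it suffices to show that $\bigcap_j Z_i(j)\neq\emptyset$ for $i=1,2$.

Otherwise, choose $u<v$ with $v-u$ minimal such that $\bigcap_{u\le j\le v}Z_i(j)=\emptyset$ for some $i$, say $i=1$. By minimality there are
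$$a\in\bigcap_{u\le j<v}Z_1(j),\qquad a'\in\bigcap_{u<j\le v}Z_1(j),\qquad b\in\bigcap_{u\le j<v}Z_2(j).$$
All three vanish at the point $p$ between $e_u$ and $e_{u+1}$. Let $r$ and $r'$ be the modes of $e_u$ and $e_v$. Then $a[r]=b[r]=a'[r']=0$.

Since $a'\notin Z_1(u)$ and $e_u$ touches $O_1$, the constraint $a'$ is negative on $e_u$. It vanishes at $p$, so $a'[r]>0$. Likewise, $a$ and $b$ vanish at the start of $e_v$, while $a<0$ and $b\le0$ on $e_v$. So $a[r']<0$ and $b[r']\le0$. The cell of $p$ is thus an $N$-hinge, a contradiction. ∎

### 4.2 Runs that touch three obstacles

Fix three obstacles. Call them and their constraints *near*, and call the other obstacles *far*. Let $T$ be the closed convex set of points that touch all three near obstacles.

**Definition 5 (Chain).** An *arc* is a safe run that starts and ends in $T$, touches no far obstacle, and has a *marked point*, such that each near obstacle has

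1. a strict constraint that vanishes on the whole arc, or
2. a constraint that is positive at the marked point,

and alternative 1 holds for at least two near obstacles. A *chain* is a concatenation of arcs.

The *type* of an arc consists of the modes it uses and the cells of its start, marked and end points. There are at most $\Theta=C^3\,2^{|M|}$ types. The type determines which constraints vanish on the whole arc.

A *dilation* is a map $h(w)=w+s(w-z)$ with $s\ge0$ and $z\in T$. It sends runs to runs with the same modes. Every near constraint $f$ has $f(z)\le0$, and therefore
$$f(h(w))=(1+s)f(w)-s f(z)\ \ge\ (1+s)f(w).\tag{1}$$
So if a near constraint excludes $w$, it also excludes $h(w)$.

A dilation $h$ is *admissible* for a chain $\gamma$ if $h(\gamma)$ touches no far obstacle, and every constraint positive at a start, marked or end point of an arc is positive at the image of that point. In that case $h(\gamma)$ is safe, and the image of any subrun of an arc is flat.

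The identity is admissible. If $h$ is admissible, $z_1,\dots,z_j\in T$ and $\varepsilon>0$, then
$$w\mapsto h(w)+\varepsilon\sum_{i\le j}(w-z_i)\tag{2}$$
is a dilation, because $T$ is convex. By compactness of $\gamma$, it is admissible for all small $\varepsilon$.

Put $B_0=0$ and $B_k=(2F+5)(B_{k-1}+2K)+1$.

**Lemma 6.** *If the arcs of a chain $\gamma$ have at most $k$ types and $h$ is admissible for $\gamma$, then $h(\gamma)$ costs at most $B_k$.*

*Proof.* We use induction on $k$. The case $k=0$ is trivial, so assume that exactly $k\ge1$ types occur. Put $E=B_{k-1}+2K$.

**Rounds.** Repeatedly cut off the shortest initial sequence of arcs that contains all $k$ types. This divides $\gamma$ into *rounds* $\rho_1,\dots,\rho_q$ and a remainder with fewer types.

A subrun of a round, or of the remainder, consists of at most two whole or partial arcs with a chain of fewer than $k$ types between them. By Lemma 3 and induction, its image under *any* dilation admissible for $\gamma$ costs at most $E$.

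If $q\le4$, the total cost is at most $5E\le B_k$. Let $q\ge5$. We spend $E$ on the remainder and discard it. Let the rest of $\gamma$ lead from $x$ to $y$.

**Enlarging the two ends.** Call a near constraint *permanent* if it vanishes at the endpoints of all arcs. Any other near constraint is negative at some arc endpoint. Since each round contains every type, it is negative at an arc endpoint in every round.

Choose arc endpoints $z_1,\dots,z_l$ in $\rho_1$ and $z'_1,\dots,z'_l$ in $\rho_q$, with $l\le F$ and repetitions allowed, so that each non-permanent near constraint is negative at some $z_i$ and at some $z'_i$. Number both lists in order of time. For small $\varepsilon>0$, define
$$h^-(w)=h(w)+\varepsilon\sum_{i\le l}(w-z_i),\qquad h^+(w)=h(w)+\varepsilon\sum_{i\le l}(w-z'_i).$$

Let $h_j$ be the dilation (2), so that $h_0=h$ and $h_l=h^-$. The crucial point is that $h_{j-1}(z_j)=h_j(z_j)$. We can thus follow the image of $\gamma$ under $h_0$ up to $z_1$, continue under $h_1$ up to $z_2$, and so on, without a gap. This cuts $\rho_1$ into $l+1$ subruns, each with an image of cost at most $E$. The same argument applies backwards from $y$. Hence, for all points $p$ on $\rho_2$ and $p'$ on $\rho_{q-1}$,
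$$\operatorname{dist}(h(x),h^-(p))\le(F+2)E,\qquad \operatorname{dist}(h^+(p'),h(y))\le(F+2)E.$$
It remains to choose $p$ and $p'$ so that $(h^-(p),h^+(p'))$ is a link. The total cost is then at most $E+2(F+2)E+1=B_k$.

**The link.** We will take $p$ and $p'$ to be the marked points, or the start points, of two arcs of the same type. They then lie in the same cell, and the following hold.

- (i) A constraint positive at $p$ is positive at $h^-(p)$ and $h^+(p')$, by admissibility.
- (ii) A strict near constraint vanishing at $p$ excludes both of these points, by (1).
- (iii) A non-permanent near constraint $f$ vanishing at $p$ is positive at both. Indeed, $f(h^-(p))=f(h(p))-\varepsilon\sum_i f(z_i)>0$, and similarly for $h^+(p')$.

With $s$ the parameter of $h$, the required displacement is
$$h^+(p')-h^-(p)=(1+s)(p'-p)-\varepsilon\sum_{i\le l}\big((p-z_i)+(z'_i-p')\big).\tag{3}$$
Each of $p'-p$, $p-z_i$ and $z'_i-p'$ is the displacement of a subrun of $\gamma$. The subrun from $p$ to $p'$ contains the whole round $\rho_3$.

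*Case 1: there is an arc on which no two permanent strict constraints of distinct obstacles vanish.* Let $p$ and $p'$ be the marked points of arcs of its type in $\rho_2$ and $\rho_{q-1}$.

Choose near constraints for this arc as in Definition 5, and for each far obstacle choose a constraint positive at $p$. At most one chosen constraint is permanent and vanishes on the arc. By (ii), it excludes $h^-(p)$ and $h^+(p')$. By (i) and (iii), all the others are positive at both points.

The subrun from $p$ to $p'$ uses every mode that $\gamma$ uses. So (3) lies in $\operatorname{cone}(M)$ for small $\varepsilon$, and we have a link with one page.

*Case 2: for each type $\tau$ that occurs, two permanent strict constraints $a_\tau,b_\tau$ of distinct obstacles vanish on the arcs of type $\tau$.* Let $p$ and $p'$ be the start points of two arcs of the same type in $\rho_2$ and $\rho_{q-1}$.

All the subruns in (3) now consist of whole arcs. Collecting their displacements by type writes (3) as $\sum_\tau d_\tau$. Let $N_\tau$ be the set of modes of type $\tau$. An arc of type $\tau$ lies between $p$ and $p'$ and uses all of $N_\tau$. Hence $d_\tau\in\operatorname{cone}(N_\tau)$ for small $\varepsilon$.

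The page for $\tau$ consists of $N_\tau$, the constraints $a_\tau$ and $b_\tau$, a strict constraint $c_\tau$ of the third near obstacle that vanishes at $p$, and far constraints positive at $p$. Since $a_\tau[m]=b_\tau[m]=0$ for all $m\in N_\tau$, facts (i) and (ii) show that this is a page, with $c_\tau$ as the possible exception.

By (i) and (iii), each chosen constraint is permanent or is positive at both ends. A permanent constraint $f$ has the same value at both ends of every arc, so $f[d_\tau]=0$ for all $\tau$. We again have a link. ∎

### 4.3 The decision procedure

*Proof (of Theorem 3).* Put $G=B_\Theta+2K$. We first show that a safe run that uses only modes of $N$ and visits no $N$-free cell costs at most $G$. We may assume that it has positive duration.

Each of its points touches at least two obstacles. It therefore lies in a seam and touches at most three obstacles in total. The times at which it touches three form a finite union of closed intervals, some possibly single instants.

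On each complementary interval it touches exactly two obstacles. The pair is constant there, since the sets of times belonging to the different pairs are disjoint and relatively closed. By Lemma 5 and continuity, a strict constraint of each of the two obstacles vanishes on the closure of the interval.

If the run never touches three obstacles at once, it is therefore flat. Otherwise, the parts before the first and after the last such time are flat, and the part between them is a chain. Its arcs are of two kinds:

- the closures of the complementary intervals, marked at any interior point;
- the closures of the edges that touch all three obstacles, on which each of the three has a vanishing strict constraint.

Lemma 3, and Lemma 6 applied to the identity, give the bound $G$.

Now put $D_0=0$ and $D_k=(C+1)(D_{k-1}+G+6)$. We show by induction that a safe run using at most $k$ modes costs at most $D_k$. Let $N$ be the set of modes it uses. A subrun starting and ending in the same $N$-free cell costs at most $4$ if it uses all of $N$, by Lemma 4, and at most $D_{k-1}$ otherwise. Apply Lemma 2 to the $N$-free cells, with $A=D_{k-1}+4$ and $A'=G$.

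Together with Lemma 1, this shows that safe points $p,p'$ are joined by a safe run exactly when $\operatorname{dist}(p,p')\le D_{|M|}$. This relation is effectively definable in linear real arithmetic, and quantifier elimination completes the proof. ∎

The bound $D_{|M|}$ is doubly exponential, but an algorithm need not compute it.

> **Algorithm 1.** Input: $\mathcal H$, the obstacles, $x_s$ and $x_t$.
>
> 1. Set $X:=\{x_s\}$.
> 2. If $x_t\in X$, return YES.
> 3. By quantifier elimination, compute the set $X'$ of points reachable from $X$ in at most one step.
> 4. If $X'=X$, return NO. Otherwise set $X:=X'$ and go to line 2.

On any instance, an answer returned by Algorithm 1 is correct. If every seam has order at most three, it returns within $D_{|M|}+1$ iterations.

## 5 Undecidability

**Theorem 4.** *There are an MMS $\mathcal H$, four bounded open obstacles with safety set $S$, and a rational target $x_t$, such that no point touches all four obstacles and $\mathrm{Reach}(\mathcal H,S,x_s,x_t)$ is undecidable with $x_s$ as the only input.*

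We outline the construction here. Appendix A contains the complete proof.

We reduce from Post's correspondence problem, written as a program with two real registers. The difficulty is to enforce a large control graph with only four convex obstacles.

**Variables and Modes.** The state holds a position in the control graph and the two registers. The modes move the position along the edges of the graph. The edges' durations can depend on a register, which lets us multiply that register by a constant.

**Obstacles.** We colour the vertices with four colours, one for each obstacle, so that a vertex and its neighbours all have different colours. At a vertex, the run touches the three obstacles of the other colours. Along an edge, it is held between the two obstacles whose colours do not occur on the edge. Each edge contributes one constraint to each of these two obstacles.

**Simulation.** The two constraints of an edge leave a narrow wedge, into which no mode of another edge points. At a vertex, the three obstacles block every mode except those of the outgoing edges. Safe runs therefore follow the program.

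## 6 Conclusion

For constant-rate multi-mode systems, undecidability of the reach-avoid problem requires at least four obstacles that can be grazed, and a safe point that touches three obstacles. One fixed system attains both bounds at once. If either requirement fails, the reachability relation is polyhedral and computable, so the decidability theorem of [7] extends to large classes of instances in which contact is allowed.

We have not implemented Algorithm 1, and we do not determine the exact complexity of the decidable cases. Our undecidable system has a fixed but large dimension. The least dimension in which four obstacles suffice remains open.

## A Proof of Theorem 4

We use the following form of Post's correspondence problem. There is a fixed list $(\alpha_1,\beta_1),\dots,(\alpha_k,\beta_k)$ of pairs of words over $\{1,2\}$ for which it is undecidable, given words $\alpha_0,\beta_0$, whether
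$$\alpha_0\alpha_{i_1}\cdots\alpha_{i_l}=\beta_0\beta_{i_1}\cdots\beta_{i_l}\quad\text{for some } l\ge0 \text{ and } i_1,\dots,i_l\in\{1,\dots,k\}.\tag{4}$$
This is the textbook reduction to the modified correspondence problem [6], applied to a universal Turing machine and coded over two letters. Only its initial pair depends on the input of the machine.

The encoding of words by numbers below follows Paterson [9]. Realizing affine maps by constant-rate motion between sections is familiar from [2].

### A.1 Reduction

**Program.** Let $\delta=1/1000$ and $\theta=(1-\delta)^{2000}<1/4$. Give the empty word code $0$, and put
$$\operatorname{code}(\alpha c)=\theta\operatorname{code}(\alpha)+c\delta\qquad(c\in\{1,2\}).$$
Codes lie in $[0,3\delta)$. The code is injective, because $c=\lfloor\operatorname{code}(\alpha c)/\delta\rfloor$.

The program has registers $x=(x_1,x_2)$, which initially hold the codes of $\alpha_0$ and $\beta_0$. Its instructions are:

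- $\mathrm{Add}_s$: $x_s:=x_s+\delta$;
- $\mathrm{Scale}_s$: $x_s:=(1-\delta)x_s-\delta$;
- $\mathrm{Erase}$: $x:=x-\lambda(3\delta,3\delta)$, for any chosen $\lambda\in[0,1]$.

To append a letter $c$ to register $s$, the program executes the pair $\mathrm{Scale}_s;\mathrm{Add}_s$ two thousand times, and then $\mathrm{Add}_s$ another $c$ times. It appends any sequence of pairs $(\alpha_i,\beta_i)$, executes $\mathrm{Erase}$ once, and stops. It can stop with $x=0$ exactly when (4) holds. In every execution, $x$ stays in the box $Q=[-3\delta,3\delta]^2$.

**Control graph.** Represent the program by a directed graph with vertex set $V$ whose underlying undirected graph is simple. Use binary branching and merging, so that each vertex has at most three neighbours.

Each $\mathrm{Add}$, and the final $\mathrm{Erase}$, labels one edge. Each $\mathrm{Scale}$ is a *gadget*: a path $g_0\to g_1\to\dots\to g_5$ of vertices of degree two. Gadgets and labelled edges are pairwise vertex-disjoint, and all other edges do nothing.

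The start vertex $v_s$ lies on the main loop, outside all gadgets. The $\mathrm{Erase}$ edge ends at a vertex $v_t$. Attach a *dummy edge* from $v_t$ to a new dummy vertex. Every other vertex then has at least two neighbours.

By inserting idle edges, we arrange a colouring $\chi:V\to\{1,2,3,4\}$ such that:

- each vertex and its neighbours have pairwise distinct colours;
- each gadget is coloured $1,2,3,1,2,3$.

To do so, make the gadgets, the labelled edges and the stars around vertices of degree three disjoint, and colour them separately. Each connecting path then needs a colour sequence with prescribed first and last pairs in which any three consecutive colours are distinct. Such a sequence can pass from a pair $(a,b)$ to $(b,c)$ for any $c\notin\{a,b\}$. It can also pass to $(b,a)$, by way of $a,b,c,a,d,b,a$. Hence it can pass from any pair to any other, and it can be made as long as needed.

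Note that two distinct edges with the same two colours have no common vertex.

**Variables.** Let $U$ be the quotient of the real vector space with basis $V$ by the relations
$$(g_1-g_0)+(g_3-g_2)+(g_5-g_4)=0,\tag{5}$$
one for each gadget. For an edge $e=(v,v')$, put $t_e=v'-v\in U$.

Let $w_i$ be the linear function equal to $1$ on vertices of colour $i$ and $0$ on the others. It is well defined on $U$, because vertices of equal colour have opposite signs in (5). The state space is
$$\{p\in U: w_1(p)+\dots+w_4(p)=1\}\times\mathbb R^2,$$
which we identify with some $\mathbb R^n$ by rational affine coordinates.

For each vertex $v$, define a linear map $\Lambda_v:\mathbb R^2\to U$. In a gadget for $\mathrm{Scale}_s$, put
$$\Lambda_{g_1}x=\Lambda_{g_2}x=x_s(g_1-g_0),\qquad \Lambda_{g_3}x=\Lambda_{g_4}x=-x_s(g_5-g_4).$$
Put $\Lambda_v=0$ at all other vertices. By (5), $\Lambda_{v'}x-\Lambda_vx$ is a multiple of $t_e$ for every edge $e=(v,v')$.

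The configuration $(v,x)$ is represented by the point
$$\langle v,x\rangle=(v+\Lambda_vx,\ x).$$
The *station* of $v$ is $\Sigma_v=\{\langle v,x\rangle:x\in Q\}$. The *track* of a non-dummy edge $(v,v')$ is the set of points $(1-\lambda)q+\lambda q'$ with $q\in\Sigma_v$, $q'\in\Sigma_{v'}$ and $0<\lambda<1$.

The start point is $\langle v_s,(\operatorname{code}(\alpha_0),\operatorname{code}(\beta_0))\rangle$, and the target is $\langle v_t,0\rangle$.

**Modes.** The modes of an edge $e$ have the form $(t_e,d)$ with $d\in Q$. Let $\mathbf e_1,\mathbf e_2$ be the unit vectors of $\mathbb R^2$.

- An $\mathrm{Add}_s$ edge has $d=\delta\mathbf e_s$.
- The edge $(g_4,g_5)$ of a $\mathrm{Scale}_s$ gadget has $d=-\delta\mathbf e_s$.
- The $\mathrm{Erase}$ edge has two modes, with $d=0$ and $d=-(3\delta,3\delta)$.
- The dummy edge has no mode.
- Every other edge has $d=0$.

**Obstacles.** The *walls* of an edge $e$ are the two colours that do not occur on it. For each edge $e$, including the dummy edge, define a linear function $\psi_e$ as follows.

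On vertices whose colour occurs on $e$, let $\psi_e$ be $0$ at the two ends of $e$, $2$ at the heads of the other edges with the same two colours, and $1$ elsewhere.

On vertices of a wall colour, let $\psi_e$ be $0$, except at one such vertex in each gadget. There we choose the value that makes $\psi_e$ respect (5). Such a vertex exists because a gadget has three colours. Each colour of $e$ contributes at most $2$ in absolute value to (5), so $|\psi_e|\le4$ on all vertices.

If $e=(v,v')$ has walls $i$ and $j$, taken in either order, put
$$Y_{i,e}=10(w_i-w_j)-\psi_e,\qquad f_{i,e}(p,x)=Y_{i,e}(p-\Lambda_{v'}x).$$
Fix a rational open box containing all stations. The obstacle $O_i$ consists of the points $(p,x)$ of this box with
$$w_i(p)<1/5\qquad\text{and}\qquad f_{i,e}(p,x)<0\ \text{ for every edge } e \text{ with wall } i.$$
The four obstacles are bounded, open and convex. No point touches all four, since the $w_i$ sum to $1$. Only the start point depends on $\alpha_0$ and $\beta_0$.

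### A.2 Correctness of the Reduction

**Lemma 7.** *Let $e$ have walls $i$ and $j$.*

*(a) On a station $\Sigma_u$, the function $f_{i,e}$ is zero if $u$ is an end of $e$, positive if $\chi(u)=i$, and negative otherwise. If $\chi(u)\ne i$, then also $w_i<1/5$ on $\Sigma_u$.*

*(b) Let $m$ be a mode of an edge $e'\ne e$. Then $f_{i,e}[m]<0$ if the tail of $e'$ has colour $i$, or its head has colour $j$, or $e'$ has the same two colours as $e$.*

*Proof.* Write $e=(v,v')$ and $Y=Y_{i,e}$. We have
$$f_{i,e}(\langle u,x\rangle)=Y(u)+Y(\Lambda_ux-\Lambda_{v'}x),\qquad f_{i,e}[(t_{e'},d)]=Y(t_{e'})-Y(\Lambda_{v'}d).$$
If $u$ is an end of $e$, the first expression is zero, because $Y(v)=Y(v')=0$ and $\Lambda_ux-\Lambda_{v'}x$ is a multiple of $t_e$.

On vertices, $|Y|\le14$. For $y\in Q$, each $\Lambda_uy$ is an edge vector times a number of absolute value at most $3\delta$. So $|Y(\Lambda_uy)|\le84\delta$. The second term of each displayed expression therefore has absolute value less than $1/5$.

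For (a), we have $Y(u)\ge6$ if $\chi(u)=i$, and $Y(u)\le-6$ if $\chi(u)=j$. At any other vertex that is not an end of $e$, we have $Y(u)=-\psi_e(u)\le-1$. If $\chi(u)\neq i$, then $w_i\le3\delta$ on $\Sigma_u$.

For (b), in the first two cases $(w_i-w_j)(t_{e'})\le-1$, so $Y(t_{e'})\le-10+8=-2$. In the third case $\psi_e$ is $1$ at the tail of $e'$ and $2$ at its head, so $Y(t_{e'})=-1$. ∎

By (a), $O_i$ contains the midpoint of $\langle u,0\rangle$ and $\langle u',0\rangle$ whenever $u\neq u'$ have the same colour, different from $i$. So the obstacles are nonempty.

**Lemma 8.** *Let $q$ lie on the track of $e$. For each wall $i$ of $e$, the constraint $f_{i,e}$ vanishes at $q$, and all other constraints of $O_i$ are negative at $q$. The other two obstacles are not touched by $q$. Consequently, all tracks and all non-dummy stations are safe.*

*Proof.* Let $e=(v,v')$. By Lemma 7(a), the constraints of $O_i$ are nonpositive on $\Sigma_v$ and $\Sigma_{v'}$. The constraint $f_{i,e}$ vanishes on both stations. Every other one is negative on at least one of them, since the graph is simple. This proves the first claim.

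Let $c=\chi(v')$, and let $e''\ne e$ be another edge at $v$. The neighbours of $v$ have distinct colours, so $c$ is a wall of $e''$. Then $f_{c,e''}$ is zero on $\Sigma_v$ and positive on $\Sigma_{v'}$, hence positive at $q$. The same argument at $v'$ handles the colour $\chi(v)$.

So tracks are safe. Non-dummy stations lie in the closures of tracks, and the safety set is closed. ∎

Call a mode $m$ *enabled* at $q$ if $q+tm$ is safe for all small $t\ge0$. If $m$ is enabled at $q$ and $q$ touches $O_i$, then some constraint $f$ of $O_i$ has $f(q)=0$ and $f[m]\ge0$.

**Lemma 9.** *On the track of $e$, only modes of $e$ can be enabled. On the station of $v$, only modes of edges leaving $v$ can be enabled.*

*Proof.* Let $m$ be an enabled mode of an edge $e'=(u,u')$.

On the track of $e$, Lemma 8 requires $f_{i,e}[m]\ge0$ for both walls $i$ of $e$. If $e'\ne e$, then either $e'$ has the same colours as $e$, or one of its ends has a wall colour of $e$. In each case Lemma 7(b), with the walls in a suitable order, gives a contradiction.

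Now consider a point of $\Sigma_v$. By Lemma 7(a), it touches $O_i$ for each $i\ne\chi(v)$. The constraints of $O_i$ that vanish there are the $f_{i,e}$ with $e$ incident to $v$. So for each $i\ne\chi(v)$, some edge $e$ at $v$ has wall $i$ and $f_{i,e}[m]\ge0$.

If $\chi(u)\ne\chi(v)$, take $i=\chi(u)$. Then $e\neq e'$, since $i$ is not a wall of $e'$. This contradicts Lemma 7(b). Hence $\chi(u)=\chi(v)$.

Next take for $i$ a wall of $e'$. The corresponding edge $e$ shares the colour $\chi(v)$ with $e'$. So either $e$ has the same colours as $e'$, or $\chi(u')$ is its other wall. By Lemma 7(b), $e=e'$. Thus $e'$ is incident to $v$, and $\chi(u)=\chi(v)$ gives $u=v$. ∎

**Lemma 10 (Correctness).** *A safe run leads from the start point to the target if and only if (4) holds.*

*Proof.* Consider a configuration $(v,x)$ of an execution of the program. On an idle or $\mathrm{Add}$ edge outside the gadgets, one unit of time leads from $\langle v,x\rangle$ to the point that represents the next configuration.

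In a gadget for $\mathrm{Scale}_s$, spend the times
$$1+x_s,\quad 1,\quad 1+x_s,\quad 1,\quad 1+x_s$$
on its five edges. By (5), the first four lead from $\langle g_0,x\rangle$ through $\langle g_1,x\rangle,\dots,\langle g_4,x\rangle$. The fifth leads to $\langle g_5,\ x-\delta(1+x_s)\mathbf e_s\rangle$, which performs $\mathrm{Scale}_s$.

On the $\mathrm{Erase}$ edge, both modes have the same component in $U$. Any schedule of them with total duration one leads to $\langle v_t,\ x-\lambda(3\delta,3\delta)\rangle$, where $\lambda$ is the time spent in the second mode.

In each case the registers stay in $Q$, so the run lies on the track of the edge until it arrives at the next station. By Lemma 8, every execution thus gives a safe run.

Conversely, by Lemma 9, a safe run can leave a station only along an outgoing edge. It must keep to the modes of that edge until it arrives at the next station, and it cannot continue with them beyond it. By induction, every safe run from the start point traces an initial part of an execution, and ends at a station or on a track.

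It remains to see that the target is met only at the end of an execution. The target touches three obstacles, so by Lemma 8 it lies on no track. The constraints of both edges at $v_t$ vanish at the target, so by Lemma 7(a) it lies in no station other than $\Sigma_{v_t}$. Hence the target is reachable exactly when the program can stop with $x=0$, that is, exactly when (4) holds. ∎

This proves Theorem 4.
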